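# Nonlinear equations that satisfy Minty's condition up to an unknown matrix: cubic complexity and the need for remote evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for $T(w)=0$ rest on Minty's inequality $\langle T(w),w-w^*\rangle\ge0$, which can be lost when the equations are rescaled or reordered. We determine the cost of not knowing how the system should be written. Let $T:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, with $\langle T(w),M^*(w-w^*)\rangle\ge0$ for all $w$, where $\|w^*\|\le1$ and $M^*$ is an unknown matrix of condition number at most $\kappa$. Suppose that $n$ is large, $\kappa\ge72$ and $\varepsilon\le(n\kappa)^{-300}$. We prove that the optimal number of evaluations for reaching $\|T(w)\|\le\varepsilon$ is
$$\Theta\big(n^3\log(n\kappa)+n^2\log(1/\varepsilon)\big),$$
for deterministic and randomized methods alike. Our optimal method may evaluate $T$ at distance $(n\kappa)^{O(n)}$ from the solution, and this is unavoidable. In the same parameter range, a method confined to radius $(n\kappa)^{n/14}$ needs $e^{\Omega(\sqrt n)}$ evaluations, and one confined to radius $\kappa^{n/14}$ needs $\kappa^{\Omega(n)}$. Both effects disappear if $\langle M^*h,h\rangle\ge\|M^*\|\|h\|^2/\kappa$ for all $h$, a case that includes the LASSO equation of signal recovery.

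*2020 Mathematics Subject Classification.* 65H10, 65Y20, 90C33, 90C56.

*Key words and phrases.* Nonlinear equations, derivative-free method, projection method, Minty condition, evaluation complexity, signal recovery.

## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $T:\mathbb R^n\to\mathbb R^n$ be available only through its values. We consider the problem
$$\text{find } w\in\Omega \text{ with } T(w)=0. \tag{1}$$
If $T$ is monotone, every solution $w^*$ satisfies *Minty's condition*
$$\langle T(w),w-w^*\rangle\ge0\qquad\forall w\in\mathbb R^n. \tag{2}$$

The projection technique of Solodov and Svaiter [14] uses (2) to separate the current iterate from $w^*$ by a hyperplane. Many derivative-free methods are built on it. Gao and He [7] combined it with a three-term direction. Ibrahim, Kumam, Sun, Chaipunya and Abubakar [12] added an inertial step, which extrapolates beyond the current iterate, and applied the method to signal recovery. In [12], monotonicity is needed only through (2).

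Condition (2) depends on how the system is written. Multiplying $T$ by an invertible matrix changes neither its zeros nor the Newton iterates, but it may destroy (2). The signal recovery equation used in [12] itself violates (2) for some sensing matrices (see Section 5). What survives in both situations is
$$\langle T(w),M^*(w-w^*)\rangle\ge0\qquad\forall w\in\mathbb R^n \tag{3}$$
for some invertible matrix $M^*$. Condition (3) holds whenever $M^{*\top}T$ is monotone and $T(w^*)=0$. This raises two questions. How many evaluations does a derivative-free method need when $M^*$ is unknown? How far must it extrapolate?

We first recall the closest work. When $M^*$ is known, (3) is Minty's condition for $M^{*\top}T$. Anagnostides, Farina, Sandholm and Zhang [1] solved Lipschitz variational inequalities under that condition in polynomial time, and Soleymani, Farina and Jaillet [15] treated inclusions. Cutting planes in a space of matrices were used by Bei, Chen and Zhang [2] for linear programs with hidden constraints, and by Zhang et al. [16] for expected variational inequalities. On the side of lower bounds, linear systems without access to the transpose need order $n$ products [6], convex feasibility needs order $n\log(1/\varepsilon)$ cuts [13], and general fixed point problems need exponentially many evaluations [11].

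We answer both questions for 1-Lipschitz mappings that satisfy (3) with $\|w^*\|\le1$ and with $M^*$ of condition number at most $\kappa$. We take $\Omega=\mathbb R^n$; the lower bounds then hold for every $\Omega$ containing the unit ball. Let $n$ be large, $\kappa\ge72$ and $\varepsilon\le(n\kappa)^{-300}$.

First, the optimal number of evaluations is
$$\Theta\big(n^3\log(n\kappa)+n^2\log(1/\varepsilon)\big).$$
For fixed $\kappa$ and polynomially small $\varepsilon$ in this range, it equals $\Theta(n^3\log n)$. This is $n$ times the number of bits needed to write down $M^*$ and $w^*$ to that accuracy, although each evaluation returns $n$ exact real numbers.

Second, a method that evaluates $T$ only in the ball of radius $R\ge1$ needs at least
$$\frac1{6(n+1)}\Big(1+\frac{\kappa R^{-7/n}}{72}\Big)^{n/35}$$
evaluations. So a polynomial method must sometimes move to distance $(n\kappa)^{\Omega(n)}$, although a solution is known to lie in the unit ball. In particular, no inertial rule, search direction or line search that keeps its trial points at polynomial distance can solve this class efficiently.

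The lower bounds are the main contribution. They concern the class defined by (3), and we do not claim that $M^{*\top}T$ is monotone for our hard instances. The matching algorithm takes its trial step from [14]. It uses that step to obtain a strict cut as in [1], and it cuts in a space of matrices as in [2, 16]. Its additional ingredient is a Remez inequality for the determinant.

Section 2 collects the tools and states the algorithm. Section 3 analyses it, Section 4 proves the lower bounds, and Section 5 treats signal recovery.

## 2. Preliminaries and algorithm

Norms of vectors are Euclidean, $\|M\|$ is the operator norm, and logarithms are natural. Throughout, $n\ge2$, $\kappa\ge1$ and $0<\varepsilon<1$.

**Definition 2.1.** The class $\mathcal T(n,\kappa)$ consists of the mappings $T:\mathbb R^n\to\mathbb R^n$ such that:

**(A1)** $T$ is 1-Lipschitz.

**(A2)** Condition (3) holds for some $w^*$ with $\|w^*\|\le1$ and some $M^*$ whose singular values lie in $[1/\kappa,1]$.

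Putting $w=w^*+th$ in (3) and letting $t\downarrow0$ shows that $T(w^*)=0$. A Lipschitz constant $L$ and a bound $\|w^*\|\le D$ are reduced to this normalization by passing to $T(Dw)/(LD)$.

**Definition 2.2.** A *method* knows $n,\kappa,\varepsilon$ and chooses evaluation points adaptively, possibly at random. It *succeeds* when it evaluates $T$ at a point with $\|T(w)\|\le\varepsilon$. For $1\le R\le\infty$, let $Q^*(R)$ be the least $Q$ such that some method, evaluating only at points with $\|w\|\le R$, succeeds within $Q$ evaluations with probability at least $1/2$ on every $T\in\mathcal T(n,\kappa)$.

**Lemma 2.3** (Grünbaum [9]). *A half-space whose boundary passes through the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

**Lemma 2.4** (Brudnyi and Ganzburg [3]). *Let $K\subset\mathbb R^d$ be a convex body, let $S\subseteq K$ have positive volume, and let $f$ be a polynomial of degree at most $n$. Then*
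$$\sup_K|f|\le\Big(\frac{4d\operatorname{vol}K}{\operatorname{vol}S}\Big)^n\sup_S|f|.$$

**Lemma 2.5** (Carbery and Wright [4]). *There are absolute constants $C_0,C_1$ with the following property. Let $X$ be a nonzero affine function of a random vector with a log-concave density, and let $\mu=(\mathbb EX^2)^{1/2}$. Then $\mathbb P(|X|\le\alpha\mu)\le C_0\alpha$ for all $\alpha>0$. Consequently $\mathbb E\log(\mu/|X|)\le C_1$.*

We write $I(\cdot\,;\cdot)$ for mutual information and use its standard properties [5]. One of them is the following form of Fano's inequality.

**Lemma 2.6.** *Let $\omega$ and $Y$ be random variables. Let $B(Y)$ be a set determined by $Y$ whose measure under the law of $\omega$ is always at most $\alpha<1$. Then*
$$\mathbb P(\omega\in B(Y))\le\frac{I(\omega;Y)+\log2}{\log(1/\alpha)}.$$

Indeed, this is the data processing inequality for the indicator of $\{\omega\in B(Y)\}$, under the joint law and under the product law.

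The algorithm searches for the affine map $w\mapsto M^*(w-w^*)$. Identify the map $w\mapsto Mw-b$ with the point $Z=(M,b)\in\mathbb R^d$, where $d=n(n+1)$. Put $Z^*=(M^*,M^*w^*)$, so that $\|Z^*\|\le\sqrt{n+1}$.

**Algorithm 2.7** (Hyperplane method in the space of affine maps).

**(Step 0)** Let $K_0=\{Z\in\mathbb R^d:\|Z\|\le2n\}$ and $k=0$.

**(Step 1)** Let $c_k$ be the centroid of $K_k$ and put $K_k'=c_k+(K_k-c_k)/(2d)$. Choose $Z_k=(M_k,b_k)\in K_k'$ with
$$|\det M_k|\ge(64d^2\kappa)^{-n}. \tag{4}$$

**(Step 2)** Compute $v_k=M_k^{-1}b_k$. If $\|T(v_k)\|\le\varepsilon$, stop.

**(Step 3)** Compute $p_k=-M_k^\top T(v_k)$ and $u_k=v_k+p_k/(4n)$.

**(Step 4)** Define the linear functional $\ell_k(M,b)=\langle T(u_k),Mu_k-b\rangle$ and set
$$K_{k+1}=\{Z\in K_k:\ell_k(Z)\ge\ell_k(Z_k)\}.$$
Increase $k$ by one and return to Step 1.

**Remark 1.** Since $\|M_k\|\le2n$, condition (4) implies that every singular value of $M_k$ is at least
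$$\sigma:=(128nd^2\kappa)^{-n}.$$

## 3. Convergence analysis

In this section $T$ satisfies (A1) and (A2). Put $\delta=\sigma^3\varepsilon/(48n^2)$, and let $B^*$ be the ball of radius $\delta$ about $Z^*$. Then $B^*\subset K_0$.

The first lemma shows that Step 1 is well defined.

**Lemma 3.1.** *If $K_k$ is a convex body containing $Z^*$, then (4) holds on at least half of the volume of $K_k'$.*

*Proof.* The function $f(M,b)=\det M$ is a polynomial of degree $n$. At least a fraction $1/(2d)$ of the segment $[c_k,Z^*]$ lies in $K_k'$. Lemma 2.4 in dimension one therefore gives
$$\kappa^{-n}\le|f(Z^*)|\le(8d)^n\max_{K_k'}|f|.$$
By Lemma 2.4 in dimension $d$, the subset of $K_k'$ on which $|f|<(8d)^{-n}\max_{K_k'}|f|$ has at most half of the volume. Condition (4) holds outside this subset. ∎

**Lemma 3.2.** *The points $v_k$ and $u_k$ have norm at most $4n/\sigma$. If the algorithm does not stop at iteration $k$, then $\ell_k\ne0$ and $\ell_k(Z)\ge\ell_k(Z_k)$ for all $Z\in B^*$.*

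*Proof.* We have $\|v_k\|\le2n/\sigma$, $\|T(v_k)\|\le\|v_k\|+1$ and $\|u_k-v_k\|\le\|T(v_k)\|/2$. Hence $1+\|u_k\|\le4n/\sigma$ and $\|T(u_k)\|\le\frac32\|T(v_k)\|$. It follows that
$$\|\ell_k\|=\|T(u_k)\|\sqrt{1+\|u_k\|^2}\le6n\|T(v_k)\|/\sigma.$$
Since $M_ku_k-b_k=M_kp_k/(4n)$, assumption (A1) gives
$$\ell_k(Z_k)=\frac{-\|p_k\|^2+\langle M_k^\top(T(u_k)-T(v_k)),p_k\rangle}{4n}\le-\frac{\|p_k\|^2}{8n}\le-\frac{\sigma^2\varepsilon\|T(v_k)\|}{8n}<0.$$
On the other hand, $\ell_k(Z^*)\ge0$ by (A2). For $Z\in B^*$ we obtain
$$\ell_k(Z)\ge-\delta\|\ell_k\|\ge-\frac{\sigma^2\varepsilon\|T(v_k)\|}{8n}\ge\ell_k(Z_k).\qquad∎$$

**Theorem 3.3.** *For every $T\in\mathcal T(n,\kappa)$, Algorithm 2.7 finds a point with $\|T(w)\|\le\varepsilon$ after*
$$O\big(n^3\log(n\kappa)+n^2\log(1/\varepsilon)\big)$$
*evaluations. All of them lie in the ball of radius $4n/\sigma=(n\kappa)^{O(n)}$.*

*Proof.* By Lemmas 3.1 and 3.2 and induction, every iteration is well defined and $B^*\subset K_k$.

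Write $Z_k=(1-t)c_k+tY$ with $t=1/(2d)$ and $Y\in K_k$. The body $(1-t)K_k+tY$ lies in $K_k$, has centroid $Z_k$, and has volume at least $\frac12\operatorname{vol}K_k$. By Lemma 2.3,
$$\operatorname{vol}K_{k+1}\le\Big(1-\frac1{2e}\Big)\operatorname{vol}K_k.$$
Comparing with the volume of $B^*$, we see that there are at most $2ed\log(2n/\delta)$ cuts. Each uses two evaluations, and $\log(2n/\delta)=O(n\log(n\kappa)+\log(1/\varepsilon))$. ∎

**Remark 2.** Any fixed rule in Step 1 makes the method deterministic. To avoid computing centroids, one may keep an ellipsoid in place of $K_k$ and sample $Z_k$ uniformly from $K_k'$ until (4) holds. By Lemma 3.1 this takes at most two trials on average. If $Z_k\notin K_0$, one cuts by $\langle Z_k,Z-Z_k\rangle\le0$ without evaluating $T$. The shallow-cut update [8, Section 3.3] then reduces the volume by a factor $e^{-\Omega(1/d)}$. The evaluation bound grows by a factor $O(d)$, and the expected number of real arithmetic operations is polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$.

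**Corollary 3.4.** *Suppose it is known in addition that $\langle M^*h,h\rangle\ge\|h\|^2/\kappa$ for all $h$. Then $O(n^2\log(n\kappa/\varepsilon))$ evaluations in the ball of radius $8n\kappa$ suffice.*

*Proof.* Intersect $K_0$ with the convex set on which $\langle Mh,h\rangle\ge\|h\|^2/(2\kappa)$ for all $h$. Replace Step 1 by $Z_k=c_k$. The proofs of Lemma 3.2 and Theorem 3.3 then apply with $\sigma=1/(2\kappa)$. ∎

## 4. Lower bounds

We construct a random affine map $V$ and a mapping $T$ that never makes an obtuse angle with $V$, after rescaling, but reveals very little about it. The unknowns form three groups. The first group makes evaluations uninformative unless one coordinate is exponentially large. The second forces order $n$ linearly independent remote evaluations. The third requires order $n$ hidden linear equations to hold almost exactly at each of these remote points. Each such equation costs order $n\log(n\kappa)$ bits, and an evaluation will supply only $O(1)$ bits.

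Fix integers $m\ge0$ and $p,r\ge1$ with $3m+p+r=n$. Fix also
$$\Lambda=\kappa/36\ge2,\qquad 0<\eta\le(n\kappa)^{-60},\qquad R_0\ge1,$$
with $R_0=1$ if $m=0$. Write
$$w=(x_1,z_1,\dots,x_m,z_m,a,y),\qquad x_i\in\mathbb R,\quad z_i\in\mathbb R^2,\quad a\in\mathbb R^p,\quad y\in\mathbb R^r,$$
and put
$$x_0=1,\qquad t=x_m,\qquad q=(a,t),\qquad s_i=x_{i-1}+(x_i-1)/\Lambda.$$

The hidden parameters are independent. The vectors $\xi_1,\dots,\xi_m$ are uniform on the unit circle, $\gamma$ is uniform on $[0,1/n]^p$, and $\omega_1,\dots,\omega_r$ are uniform on $[0,1/n]^{p+1}$. Define $V:\mathbb R^n\to\mathbb R^n$ by its blocks
$$V_i^x=x_{i-1}-\langle\xi_i,z_i\rangle,\quad V_i^z=z_i-s_i\xi_i,\quad V_l^a=a_l-\gamma_lt,\quad V_j^y=y_j-\langle\omega_j,q\rangle. \tag{5}$$

**Lemma 4.1.** *We have $V(w)=N(w-w^\circ)$, where $\|w^\circ\|\le n$, $\|N\|\le4$ and $\|N^{-1}\|\le9\Lambda$.*

*Proof.* The map $V$ vanishes at $x_i=1$, $z_i=\xi_i$, $a=\gamma$, $y_j=\langle\omega_j,(\gamma,1)\rangle$. Every coordinate of this point has modulus at most one.

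The linear part $N$ is obtained from (5) by putting $x_0=0$ and $s_i=x_{i-1}+x_i/\Lambda$. The vector $\gamma$ and the matrix with rows $\omega_j$ have norm at most one. Thus each of the four groups of rows of $N$ has norm at most 2, and $\|N\|\le4$.

Suppose that $Nw=f$ with $\|f\|\le1$. Then $x_i=-\Lambda(f_i^x+\langle\xi_i,f_i^z\rangle)$, so $\|x\|\le2\Lambda$. The remaining equations give in turn $\|z\|\le4\Lambda$, $\|a\|\le3\Lambda$ and $\|y\|\le6\Lambda$. Hence $\|w\|\le9\Lambda$. ∎

The role of the first group is seen by replacing each $\xi_i$ in (5) with an average $\bar\xi_i\neq0$ of its possible values. The equations then give $x_i=1+\Lambda(\|\bar\xi_i\|^{-2}-1)x_{i-1}$. So averaged systems have exponentially large solutions, although every true system has $x_i=1$. The next lemma turns this into a statement about evaluations. Put
$$\theta=e\big(1+\Lambda R_0^{-1/m}\big)^{-m/5}\ \text{ if } m\ge1,\qquad\theta=0\ \text{ if } m=0.$$

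**Lemma 4.2.** *Let $m\ge1$. For each $w$ with $|t|<R_0$ there is a vector $g(w)$, not depending on the hidden parameters, such that*
$$\mathbb P\big(\langle g(w),V(w)\rangle<\eta\big)\le\theta.$$
*It has norm at most 2, its $a$- and $y$-coordinates vanish, and its $x$-coordinates are nonnegative with sum one.*

*Proof.* Let $\rho_i=\max\{|s_i|,\|z_i\|\}$ and $\hat z_i=z_i/\rho_i$, with $\hat z_i=0$ if $\rho_i=0$. Let $g_i$ have $x_i$-coordinate 1, $z_i$-block $\hat z_i$, and zeros elsewhere. Then
$$\langle g_i,V(w)\rangle=x_{i-1}+\rho_i\|\hat z_i\|^2-(\rho_i+s_i)\langle\xi_i,\hat z_i\rangle.$$
Either $\rho_i=|s_i|$ or $\|\hat z_i\|=1$. If $s_i\le0$, the expression is therefore at least $x_{i-1}$. If $s_i>0$, put $D_i=\|\hat z_i-\xi_i\|^2$. Then
$$\langle g_i,V(w)\rangle=s_iD_i+(\rho_i-s_i)\big(\|\hat z_i\|^2-\langle\xi_i,\hat z_i\rangle\big)+x_{i-1}-s_i\ge s_iD_i-\frac{x_i-1}{\Lambda}. \tag{6}$$

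Suppose that some $x_i<1/2$. Take the first such $i$ and put $g(w)=g_i$. Since $x_{i-1}\ge1/2$, both cases give $\langle g(w),V(w)\rangle\ge1/(2\Lambda)\ge\eta$ with certainty.

Now suppose that all $x_i\ge1/2$. Put $A_i=x_i+\Lambda x_{i-1}\ge3/2$ and $\beta_i=x_i/A_i\in(0,1)$. Then $\Lambda s_i=A_i-1\ge A_i/3$ and $(x_i-1)/(A_i-1)\le\beta_i$. By (6),
$$\langle g_i,V(w)\rangle\ge s_i(D_i-\beta_i). \tag{7}$$

We use two estimates:
$$\mathbb Ee^{-D_i}\le e^{-1},\qquad\mathbb Ee^{-\lambda D_i}\le\lambda^{-1/2}\quad(\lambda>0). \tag{8}$$
The first follows from $\mathbb Ee^{2\langle\xi_i,\hat z_i\rangle}=\sum_j\|\hat z_i\|^{2j}/(j!)^2\le e^{\|\hat z_i\|^2}$. For the second, let $\varphi$ be the angle between $\xi_i$ and a fixed line containing $0$ and $\hat z_i$. It is uniform on $[0,\pi/2]$, and $D_i\ge\sin^2\varphi\ge(2\varphi/\pi)^2$. Hence the expectation is at most $\int_0^1e^{-\lambda v^2}dv\le\lambda^{-1/2}$.

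Set $\lambda_i=1/\beta_i$ if $\beta_i\le e^{-4}$, and $\lambda_i=1$ otherwise. By (8), $\mathbb Ee^{-\lambda_i(D_i-\beta_i)}$ is at most $e\sqrt{\beta_i}$ in the first case and at most $e^{\beta_i-1}$ in the second. In each case this gives
$$\mathbb Ee^{-\lambda_i(D_i-\beta_i)}\le\beta_i^{1/5}.$$
For the second case, note that $1-\beta+\frac15\log\beta$ is concave and is nonnegative at both ends of $[e^{-4},1]$.

Let $g(w)$ be the convex combination of the $g_i$ with weights proportional to $\lambda_i/s_i$. We have $\lambda_i/s_i\le(A_i/x_i)(3\Lambda/A_i)\le6\Lambda$, and $6\Lambda m\eta\le1$. By (7), the inequality $\langle g(w),V(w)\rangle<\eta$ therefore implies $\sum_i\lambda_i(D_i-\beta_i)<1$. By independence and Markov's inequality, this has probability at most $e\prod_i\beta_i^{1/5}$. Finally, convexity of $v\mapsto\log(1+e^v)$ gives
$$\prod_{i=1}^m\beta_i^{-1}=\prod_{i=1}^m\Big(1+\frac{\Lambda x_{i-1}}{x_i}\Big)\ge\big(1+\Lambda t^{-1/m}\big)^m.$$
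Since $t<R_0$, the lemma follows. ∎

We next attach vectors to the points of $n+1$ shifted grids. Let $h=\eta^2$ and
$$\mathcal G_i=h\Big(\mathbb Z^n+\frac i{n+1}(1,\dots,1)\Big),\qquad i=0,\dots,n.$$
Their points are called *nodes*. Each node $\nu$ receives a *label* $g_\nu$ by the following rules, in which $t$ is evaluated at $\nu$.

**(L1)** If $|t|<R_0$, let $g_\nu=g(\nu)$. This case does not occur when $m=0$.

**(L2)** Otherwise hold a *race*. Put $X_0=\sqrt\eta$ and $X_j=V_j^y(\nu)$ for $1\le j\le r$. Draw standard exponential variables $E_0,\dots,E_r$, independently for each node. Let $\tau=\min_jE_j/|X_j|$, attained at $j=J$. If $J\ge1$, let $g_\nu$ be the coordinate vector of $y_J$ multiplied by $\operatorname{sign}X_J$.

**(L3)** If $J=0$, *scan* the rows $l=1,\dots,p$ in order, stopping at the first with $|V_l^a(\nu)|\ge\eta$. Let $g_\nu$ be the coordinate vector of $a_l$ multiplied by $\operatorname{sign}V_l^a(\nu)$. If there is no such row, let $g_\nu=0$.

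Call $\nu$ *exceptional* if $\langle g_\nu,V(\nu)\rangle<\eta$. A *procedure* requests labels of nodes adaptively, using an independent random seed. The *outcome* of a race is $(J,\operatorname{sign}X_J,\tau)$. Write $\omega=(\omega_1,\dots,\omega_r)$.

**Lemma 4.3.** *Fix $\gamma$ and the seed. The mutual information between $\omega$ and the outcomes of the races at the first $Q$ requested nodes is at most $C_2Q$, where $C_2$ is an absolute constant.*

*Proof.* Each requested node is determined by the earlier outcomes. Repeated nodes and nodes of type (L1) carry no information. By the chain rule, it suffices to bound the information in one new race, conditionally on the earlier outcomes.

Put $X=\sum_{j=0}^r|X_j|$. Given $\omega$, the outcome $(j,\pm,\tau)$ has density $(\pm X_j)_+e^{-\tau X}$. This is a log-concave function of $\omega$. The prior density of $\omega$ is log-concave, and hence so is its conditional density after any number of races. All expectations below refer to this conditional law.

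Let $\mu_j=(\mathbb EX_j^2)^{1/2}$ and $\mu=\sum_j\mu_j$. Each $X_j$ is a nonzero affine function of $\omega$, because $t\ne0$. Concavity of the logarithm and Lemma 2.5 give
$$\mathbb E\log\frac\mu X\le\sum_j\frac{\mu_j}\mu\,\mathbb E\log\frac{\mu_j}{|X_j|}\le C_1. \tag{9}$$

Given $\omega$, the variables $J$ and $\tau$ are independent, $\mathbb P(J=j\mid\omega)=|X_j|/X$, and $X\tau$ is standard exponential. So the information in the outcome is at most $\log2+I(\omega;J)+I(\omega;\tau)$.

To bound $I(\omega;J)$, compare the law of $J$ given $\omega$ with the fixed distribution $(\mu_j/\mu)_j$. Jensen's inequality and (9) give
$$I(\omega;J)\le\mathbb E\log\sum_j\frac{X_j^2\,\mu}{X^2\mu_j}\le\log\mathbb E\sum_j\frac{X_j^2}{\mu\mu_j}+2\,\mathbb E\log\frac\mu X\le2C_1.$$

Since $\mathbb EX\le\mu$, inequality (9) also gives $\mathbb E|\log(X/\mu)|\le C_1+2$. Thus the first absolute moment of $\log(\mu\tau)=\log(X\tau)-\log(X/\mu)$ is bounded by an absolute constant. Its differential entropy is then bounded above by an absolute constant. Its conditional entropy given $\omega$ is that of the logarithm of a standard exponential variable. Hence $I(\omega;\tau)$ is bounded as well. ∎

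**Lemma 4.4.** *A procedure that requests $Q$ labels meets an exceptional node with probability at most*
$$Q\big(\theta+n\eta^{1/4}\big)+\frac2n+\frac{C_2Q+\log2}{pr\log(R_0\eta^{-1/8})}. \tag{10}$$
*If it requests only nodes with $|t|<R_0$, the probability is at most $Q\theta$.*

*Proof.* We first bound four events.

1. *A requested node of type (L1) is exceptional.* No label depends on the $\xi_i$, so the requested nodes are independent of them. By Lemma 4.2 the probability is at most $Q\theta$. This also proves the last assertion.

2. *Some race has $J\ge1$ and $|X_J|<\eta$.* Since $X\ge\sqrt\eta$, the probability is at most $Qr\sqrt\eta$.

3. *Some race has $J=0$ and $\max_j|X_j|>\eta^{1/4}$.* The probability is at most $Q\eta^{1/4}$.

4. *For some $l$, the first scan that reaches row $l$ finds $|V_l^a|<R_0/n^3$.* Until that moment the run does not depend on $\gamma_l$, and the node has $|t|\ge R_0$. The probability is at most $2/n^2$ for each $l$, and at most $2/n$ in total.

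These events account for the first two terms of (10). Suppose that none of them occurs and that an exceptional node is met. Then some scan passes all $p$ rows. Let $q^l=(a^l,t^l)$ and $y^l$ be the coordinates of the node at which row $l$ is first reached. We have
$$|a_i^l-\gamma_it^l|<\eta\quad(i<l),\qquad|a_l^l-\gamma_lt^l|\ge R_0/n^3, \tag{11}$$
and $|y_j^l-\langle\omega_j,q^l\rangle|\le\eta^{1/4}$ for all $j$.

Obtain $\tilde q^l$ from $q^l$ by replacing $a_i^l$ with $\gamma_it^l$ for $i<l$, and put $\tilde q^{p+1}=(\gamma,1)$. The entries of $\omega_j$ lie in $[0,1/n]$, so for every $j$
$$|y_j^l-\langle\omega_j,\tilde q^l\rangle|\le2\eta^{1/4}\quad(l\le p),\qquad0\le\langle\omega_j,\tilde q^{p+1}\rangle\le1. \tag{12}$$

The map $(a,t)\mapsto(a-\gamma t,t)$ has determinant one. It sends $\tilde q^1,\dots,\tilde q^{p+1}$ to the columns of a triangular matrix. By (11), their determinant has modulus at least $(R_0/n^3)^p$. Therefore (12) confines each $\omega_j$ to a parallelepiped of volume at most $(4n^3\eta^{1/4}/R_0)^p$.

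The prior density of $\omega_j$ is $n^{p+1}\le n^{2p}$, and $4n^5\le\eta^{-1/8}$. So the product $B$ of these $r$ parallelepipeds has prior probability at most $(\eta^{1/8}/R_0)^{pr}$.

Put $B=\emptyset$ if some row is never reached or (11) fails. Once $\gamma$ and the seed are fixed, $B$ is determined by the outcomes. Lemmas 2.6 and 4.3 bound $\mathbb P(\omega\in B)$ by the last term of (10). ∎

It remains to turn the labels into a Lipschitz mapping. With a fixed partition of unity, one evaluation could reveal $n+1$ new labels. Randomizing the boundaries of the cells prevents this.

**Lemma 4.5.** *Let $\varepsilon\le\eta^5$. There is a random $T\in\mathcal T(n,\kappa)$ with the following property. Every method making $Q$ evaluations gives rise to a procedure such that:*

*(i) if the method succeeds on $T$, the procedure meets an exceptional node;*

*(ii) the procedure requests at most $(n+1)Q$ labels, and with probability at least $1-2(n+1)Q\sqrt\eta$ it requests at most $Q$;*

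*(iii) if the method is confined to radius $R$, all requested nodes have $|t|<2nR$.*

*Proof.* Let $\zeta_\nu$ be independent and uniform on $[0,1]$. Define
$$\psi_\nu(w)=\frac{4(n+1)}h\Big(\frac h2-\|w-\nu\|_\infty\Big),\qquad\phi_\nu(w)=\min\Big\{1,\frac{(\psi_\nu(w)-\zeta_\nu)_+}\eta\Big\}.$$
At any point, at most one $\phi_\nu$ from each grid is positive.

The cells of a grid are the cubes of side $h$ centred at its nodes. Each coordinate of $w$ is at distance less than $h/(2(n+1))$ from the cell walls of at most one grid. There are $n$ coordinates and $n+1$ grids. Hence some node has $\psi_\nu(w)\ge2$, and so $\phi_\nu(w)=1$. It follows that the weights
$$\chi_\nu=\phi_\nu\prod_{i'<i}\Big(1-\sum_{\nu'\in\mathcal G_{i'}}\phi_{\nu'}\Big),\qquad\nu\in\mathcal G_i,$$
form a partition of unity, with at most $n+1$ positive weights at each point. Set
$$S(w)=\sum_{\nu\text{ not exceptional}}\chi_\nu(w)g_\nu,\qquad T(w)=\frac{\eta^4}nS(nw).$$

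*Membership in the class.* Each $\phi_\nu$ has Lipschitz constant $4(n+1)\eta^{-3}$, and $\|g_\nu\|\le2$. Summing over the grids, $S$ has Lipschitz constant at most $8(n+1)^3\eta^{-3}\le\eta^{-4}$. This gives (A1). If $\nu$ is not exceptional and $\chi_\nu(w)>0$, then
$$\langle g_\nu,V(w)\rangle\ge\eta-4\sqrt n\,h>0. \tag{13}$$
Thus $\langle S(w),V(w)\rangle\ge0$ everywhere. By Lemma 4.1, (A2) holds with $M^*=N/4$ and $w^*=w^\circ/n$.

*The residual.* Suppose that no exceptional node has positive weight at $w$. By (13), labels of types (L2) and (L3) that have positive weight and lie in the same coordinate have the same sign. Labels of type (L1) have nonnegative $x$-coordinates with sum one. So the moduli of the $x$-, $a$- and $y$-coordinates of $S(w)$ add up to one. Consequently
$$\|T(w/n)\|\ge\eta^4n^{-3/2}>\eta^5\ge\varepsilon.$$

*The procedure.* Define $\tilde T$ in the same way as $T$, but summing over all nodes. The procedure runs the method on $\tilde T$ and requests a label when its node first has positive weight. Its seed consists of the $\zeta_\nu$ and the randomness of the method. The runs on $T$ and $\tilde T$ agree until an exceptional node is requested, and the method cannot succeed before then. This proves (i). Assertion (iii) and the bound $(n+1)Q$ follow from the construction.

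For the rest of (ii), fix all labels and the randomness of the method. To compute the weights at $w$, inspect a nearest node of each grid in order, and stop at the first with $\phi_\nu(w)=1$. If $\phi_\nu(w)>0$, expose $\zeta_\nu$. Otherwise expose only the fact that $\zeta_\nu\ge\psi_\nu(w)$. There are at most $(n+1)Q$ inspections.

An evaluation requests two or more new labels only if an unexposed $\zeta_\nu$ falls in the interval $(\psi_\nu(w)-\eta,\psi_\nu(w))$. Just before the inspection, this $\zeta_\nu$ is conditionally uniform on some interval $[\zeta',1]$. If $\zeta'\le1-\sqrt\eta$, the conditional probability is at most $\sqrt\eta$. The case $\zeta'>1-\sqrt\eta$ requires $\zeta_\nu>1-\sqrt\eta$, which has probability $\sqrt\eta$ given everything exposed before the first inspection of $\nu$. A union bound gives (ii). ∎

**Theorem 4.6.** *There are absolute constants $n_0$ and $c>0$ such that the following hold for $n\ge n_0$, $\kappa\ge72$ and $0<\varepsilon\le(n\kappa)^{-300}$.*

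*(a) With no restriction on the evaluation points,*
$$Q^*(\infty)\ge c\big(n^3\log(n\kappa)+n^2\log(1/\varepsilon)\big).$$

*(b) For every $1\le R<\infty$,*
$$Q^*(R)\ge\frac1{6(n+1)}\Big(1+\frac{\kappa R^{-7/n}}{72}\Big)^{n/35}.$$

*Proof.* A method that succeeds with probability at least $1/2$ on every member of the class also does so on the random mapping of Lemma 4.5. We always take $p=\lfloor n/4\rfloor$ and $m\in\{0,\lfloor n/6\rfloor\}$, so that $r\ge n/4$.

(a) Stop the procedure of Lemma 4.5 after $Q$ requests. By Lemmas 4.4 and 4.5, a method with $Q$ evaluations succeeds with probability at most
$$Q\big(\theta+n\eta^{1/4}+2(n+1)\sqrt\eta\big)+\frac2n+\frac{C_2Q+\log2}{pr\log(R_0\eta^{-1/8})}. \tag{14}$$

First take $m=\lfloor n/6\rfloor$, $\eta=(n\kappa)^{-60}$ and $R_0=(n\Lambda)^{m/2}$. For $m\ge50$, Bernoulli's inequality gives
$$\big(1+\sqrt{\Lambda/n}\big)^{m/5}\ge\Big(\frac m{50}\sqrt{\Lambda/n}\Big)^{10},$$
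so $\theta=O((n\kappa)^{-5})$. Moreover $pr\log R_0=\Omega(n^3\log(n\kappa))$. Let $Q\le c'n^3\log(n\kappa)$, where $c'$ is a small absolute constant. For large $n$ the last term of (14) is below $1/4$. The other terms tend to zero as $n\to\infty$, uniformly in $\kappa$. Hence $Q^*(\infty)\ge c'n^3\log(n\kappa)$.

Next take $m=0$, $R_0=1$ and $\eta=\varepsilon^{1/5}$. Let $Q\le c'n^2\log(1/\varepsilon)$. For small $c'$ and large $n$, the last term of (14) is again below $1/4$. Since $n^3\le\eta^{-1/20}$, the first term is $O(\eta^{1/5}\log(1/\eta))$, which tends to zero uniformly as $n\to\infty$. Hence $Q^*(\infty)\ge c'n^2\log(1/\varepsilon)$. Averaging the two bounds proves (a).

(b) Take $m=\lfloor n/6\rfloor$, $\eta=(n\kappa)^{-60}$ and $R_0=2nR$. By Lemma 4.5 and the last assertion of Lemma 4.4, success with probability $1/2$ requires $(n+1)Q\theta\ge1/2$. That is,
$$Q\ge\frac{\big(1+\Lambda(2nR)^{-1/m}\big)^{m/5}}{2e(n+1)}.$$
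For large $n$ we have $m\ge n/7$ and $(2n)^{-1/m}\ge1/2$. Since $\Lambda=\kappa/36$, this proves (b). ∎

Theorems 3.3 and 4.6 together give the threshold announced in the introduction.

**Corollary 4.7.** *Under the hypotheses of Theorem 4.6,*
$$\begin{aligned}
Q^*(R)&\ge\kappa^{\Omega(n)}&&\text{if }1\le R\le\kappa^{n/14},\\
Q^*(R)&\ge e^{\Omega(\sqrt n)}&&\text{if }1\le R\le(n\kappa)^{n/14},\\
Q^*(R)&=\Theta\big(n^3\log(n\kappa)+n^2\log(1/\varepsilon)\big)&&\text{if }R\ge4n(128nd^2\kappa)^n.
\end{aligned}$$

**Remark 3.** Evaluating $T$ on an $\varepsilon$-net of the unit ball always succeeds, with at most $(3/\varepsilon)^n$ evaluations. If $\varepsilon\ge\kappa^{-O(1)}$, this is $\kappa^{O(n)}$. In that case exhaustive search is optimal throughout the first range of Corollary 4.7, up to the constant in the exponent.

## 5. Application to signal recovery

Consider the LASSO problem of minimizing $\frac12\|Ax-b\|^2+\lambda\|x\|_1$ with $\lambda>0$. As in [12], split $x$ into its positive and negative parts and collect them in $z\in\mathbb R^n$. The optimality conditions become
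$$F(z):=\min\{z,Hz+c\}=0,\qquad H=\begin{pmatrix}A^\top A&-A^\top A\\-A^\top A&A^\top A\end{pmatrix},\qquad c=\lambda\mathbf 1+\begin{pmatrix}-A^\top b\\A^\top b\end{pmatrix}.$$

In the experiments of [12] the rows of $A$ are orthonormal. Then $\|H\|=2$, the map $z\mapsto(z-Hz-c)_+$ is nonexpansive, and $F$ is monotone. For general $A$, even (2) can fail. Take $A=(-2,\ 4)$, $b=0$ and $\lambda=1$. The only zero of $F$ is $z^*=0$. At $z=(1,1,0,0)$ we have $F(z)=(-3,1,0,-7)$, so $\langle F(z),z-z^*\rangle=-2$.

Condition (3) always holds, by an inequality known from He's projection and contraction method [10]:
$$\langle F(z),(I+H)(z-z^*)\rangle\ge\|F(z)\|^2. \tag{15}$$
To verify it, let $z^*$ be a zero of $F$, and put $y=Hz+c$ and $y^*=Hz^*+c$. Both $(z-F(z),\,y-F(z))$ and $(z^*,y^*)$ are pairs of orthogonal nonnegative vectors. Hence
$$\langle z-F(z)-z^*,\ y-F(z)-y^*\rangle\le0.$$
Expanding and using the positive semidefiniteness of $H$ gives (15).

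Let $L\ge1+\|H\|$ and $D\ge\max\{1,\|z^*\|\}$. The mapping $T(w)=F(Dw)/(LD)$ satisfies the hypotheses of Corollary 3.4 with $M^*=(I+H)/L$ and $\kappa=L$. Also $\|z-z_+\|\le\|F(z)\|$, so $\|F(z_+)\|\le(1+L)\|F(z)\|$. Thus, for every sensing matrix, $O(n^2\log(nLD/\varepsilon))$ values of $F$ suffice to find a nonnegative point with residual at most $\varepsilon$.

When $A$ is given explicitly, one can simply rescale the problem. The example shows that (3) arises naturally, and that the LASSO avoids the obstruction of Theorem 4.6 because its hidden matrix is positive definite.

## Conclusion

We have determined, up to absolute constants, the evaluation complexity of Lipschitz equations that satisfy Minty's condition up to an unknown invertible matrix, for large $n$, $\kappa\ge72$ and $\varepsilon\le(n\kappa)^{-300}$. It contains a term cubic in the dimension, even for randomized methods. Polynomial complexity in this range requires evaluations at distance $(n\kappa)^{\Omega(n)}$, and distance $(n\kappa)^{O(n)}$ is enough. The numerical constants have not been optimized. The lower bounds do not address the smaller class in which $M^{*\top}T$ is monotone.

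## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[2] X. Bei, N. Chen and S. Zhang, Solving linear programming with constraints unknown, arXiv:1304.1247.

[3] Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.*, 7 (1973), 345–356.

[4] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, 8 (2001), 233–248.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, 2006.

[6] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[7] P. Gao and C. He, An efficient three-term conjugate gradient method for nonlinear monotone equations with convex constraints, *Calcolo*, 55 (2018), Paper No. 53.

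[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, 2nd edition, Springer, 1993.

[9] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.*, 10 (1960), 1257–1261.

[10] B. He, A new method for a class of linear variational inequalities, *Math. Program.*, 66 (1994), 137–144.

[11] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, 5 (1989), 379–416.

[12] A. H. Ibrahim, P. Kumam, M. Sun, P. Chaipunya and A. B. Abubakar, Projection method with inertial step for nonlinear equations: Application to signal recovery, *J. Ind. Manag. Optim.*, 19 (2023), 30–55.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, 37 (1999), 765–776.

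[15] A. Soleymani, G. Farina and P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

[16] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm, Expected variational inequalities, arXiv:2502.18605.
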